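# Online Learning of Eigenvectors: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber, Hazan and Ma showed that Follow the Perturbed Leader with a rank-one Gaussian perturbation learns the leading eigenvector of a sequence of $T$ symmetric $n\times n$ matrices with expected regret $O(\sqrt{nT\max\{1,\ln(T/n)\}})$. The difficult part of their proof is to show that the perturbed matrix rarely has a small eigengap.

We give a short, self-contained proof of this theorem for the same algorithm and the same parameter, with explicit constant 3. We evaluate the characteristic polynomial at one deterministic point. The resulting identity shows that a small eigengap confines two coordinates of the Gaussian vector to a fixed ellipse of small area. The eigengap bound obtained this way has the optimal constant.

## 1. Introduction

In the online version of the leading eigenvector problem, a player repeatedly picks a unit vector, is shown a symmetric matrix, and earns the value of its quadratic form at that vector. The benchmark is the largest eigenvalue of the sum of all the matrices. Online Principal Component Analysis with one component is a special case.

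Garber, Hazan and Ma (2015), henceforth GHM, proposed to add a random matrix $cvv^\top$, with $v$ standard Gaussian, to the sum of past matrices and to play a leading eigenvector of the result. This is an instance of *Follow the Perturbed Leader* (FPL) (Kalai & Vempala, 2005). Their main theorem bounds its expected regret by $\tilde O(\sqrt{nT})$. The crux is that, for every fixed $A$, the two largest eigenvalues of $A+cvv^\top$ are within $\epsilon$ of each other with probability $O(\epsilon/c)$. Earlier work deals with this difficulty in three ways.

**The One-Coordinate Approach** The eigengap is at least $cv_1^2$, where $v_1$ is the component of $v$ along a leading eigenvector of $A$ (d'Aspremont & El Karoui, 2014, Proposition 3.3; GHM, Lemma 7). This is easy to prove, but it bounds the probability only by $O(\sqrt{\epsilon/c})$, which leads to a regret bound growing like $T^{2/3}$.

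**The Two-Event Approach** GHM obtain the linear bound by showing that a small eigengap implies two independent events, each of probability $O(\sqrt{\epsilon/c})$. The second event concerns the top eigenvalue of a principal submatrix. Bounding it takes a case distinction and a separate anti-concentration theorem, which they prove by tracking the random largest root of a characteristic polynomial. This is the only earlier proof of the full theorem that we know of.

**Changing the Algorithm** d'Aspremont and El Karoui (2014) make the one-coordinate bound suffice by taking the best of at least three independent perturbations. Abernethy et al. (2015) turn this into an online method with $O(\sqrt{nT})$ regret. Dense Gaussian perturbations are studied by Dwork et al. (2014) and Kotłowski and Warmuth (2015). Methods outside the FPL family achieve polylogarithmic dependence on $n$ (Allen-Zhu & Li, 2017; Carmon et al., 2019; Buzaglo et al., 2026). These guarantees concern other algorithms, so they do not give the theorem of GHM.

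### 1.1. Our Results

We prove the main theorem of GHM (their Theorem 3) for all $n$ and $T$. Our contribution is the proof of the eigengap bound, Theorem 2 below. It starts from the classical determinant formula for a rank-one update (see Golub, 1973), which GHM also use. We apply the formula at a point chosen in advance, instead of at a random root. The submatrix, the two events, the case distinction and the anti-concentration theorem all become unnecessary.

The other steps are standard, and we prove them too. Table 1 compares the two arguments.

| Step | GHM | This paper |
|---|---|---|
| Regret decomposition | Be-the-leader lemma | Telescoping sum |
| Cost of one round | Davis–Kahan theorem and matrix norm comparisons | Maximizing $2s-\delta s^2$ |
| Small eigengap | Two independent events, two cases and an anti-concentration theorem | One identity and the area of an ellipse |
| Probability bound | $2\sqrt2\,\epsilon/(\pi c)$ | $\epsilon/(2c)$ |

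*Table 1. The two proofs, step by step.*

## 2. Notation and Problem Setting

Let $\mathbb S_n$ be the set of real symmetric $n\times n$ matrices. We take $n\ge2$, since the regret is zero when $n=1$. For $A\in\mathbb S_n$, write $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ for its eigenvalues, $\delta(A)=\lambda_1(A)-\lambda_2(A)$ for its eigengap and $\|A\|$ for its spectral norm. Vector norms are Euclidean. We set $\ln_+r=\max\{0,\ln r\}$ and $1/0=\infty$.

An oblivious adversary fixes $A_1,\dots,A_T\in\mathbb S_n$ with $\|A_t\|\le1$. They need not be positive definite. In round $t$ the player picks a unit vector $x_t$ and then sees $A_t$. The regret is

$$\mathrm{regret}_T=\lambda_1\Big(\sum_{t=1}^TA_t\Big)-\sum_{t=1}^Tx_t^\top A_tx_t .$$

We use two textbook facts about $B=A+cvv^\top$, where $A\in\mathbb S_n$, $v\in\mathbb R^n$ and $c>0$. First,

$$\lambda_i(A)\le\lambda_i(B)\le\lambda_1(A)\qquad\text{for } i\ge2. \tag{1}$$

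This follows from the min-max principle, because $B\succeq A$ and the two quadratic forms agree on $v^\perp$. Second, for $z>\lambda_1(A)$,

$$\frac{\det(zI-B)}{\det(zI-A)}=1-c\,v^\top(zI-A)^{-1}v. \tag{2}$$

This is the identity $\det(I-uv^\top)=1-v^\top u$ with $u=c(zI-A)^{-1}v$.

## 3. The FPL Algorithm with a Rank-One Perturbation

The algorithm of GHM is the following. Ties between leading eigenvectors may be broken by any measurable rule.

---

**Algorithm 1** Follow the Perturbed Leader with rank-one noise

1. Input: a parameter $c>0$.
2. Draw $v\sim\mathcal N(0,I_n)$ and set $M_1=cvv^\top$.
3. For $t=1,\dots,T$: play a unit leading eigenvector $x_t$ of $M_t$, observe $A_t$, and set $M_{t+1}=M_t+A_t$.

---

We use the usual potential-function decomposition of the regret (see Abernethy et al., 2014).

**Lemma 1.** *For every $v$,*

$$\mathrm{regret}_T\le c\|v\|^2+\sum_{t=1}^T\Big(\lambda_1(M_t+A_t)-\lambda_1(M_t)-x_t^\top A_tx_t\Big).$$

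*Proof.* Since $\lambda_1(M_1)=c\|v\|^2$, the right side telescopes to $\lambda_1(M_{T+1})-\sum_tx_t^\top A_tx_t$. This is at least the regret because $M_{T+1}\succeq\sum_tA_t$. $\square$

## 4. New Analysis for FPL via a Single Determinant

The goal of this section is the following form of the main theorem of GHM.

**Theorem 1.** *Let $L=\max\{1,\ln(T/n)\}$ and $c=\sqrt{TL/n}$. Then Algorithm 1 satisfies*

$$\mathbb E[\mathrm{regret}_T]\le3\sqrt{nTL}.$$

Each term of the sum in Lemma 1 is controlled by a standard second-order perturbation bound. Its proof adapts the variational argument that GHM give for the sine theorem of Davis and Kahan (1970).

**Lemma 2.** *Let $M,A\in\mathbb S_n$ with $\|A\|\le1$, and let $x$ be a unit leading eigenvector of $M$. Then*

$$\lambda_1(M+A)-\lambda_1(M)-x^\top Ax\le\min\{2,\,1/\delta(M)\}.$$

*Proof.* Let $y$ be a unit leading eigenvector of $M+A$, and put $s=\sqrt{1-(x^\top y)^2}\in[0,1]$. Splitting $y$ along $x$ and $x^\perp$ gives $y^\top My-\lambda_1(M)\le-\delta(M)s^2$. Also,

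$$y^\top Ay-x^\top Ax=(y-x)^\top A(y+x)\le\|y-x\|\,\|y+x\|=2s .$$

Adding the two inequalities bounds the left side of the lemma by $2s-\delta(M)s^2\le\min\{2,1/\delta(M)\}$. $\square$

The next statement is the heart of the analysis. It sharpens Theorem 5 of GHM.

**Theorem 2.** *Fix $A\in\mathbb S_n$ and $c,\epsilon>0$, and let $B=A+cvv^\top$ with $v\sim\mathcal N(0,I_n)$. Then*

$$\Pr\big(\delta(B)\le\epsilon\big)\le\frac{\epsilon}{2c}.$$

*Proof.* Write $a_i=\lambda_i(A)$ and $b_i=\lambda_i(B)$. By the rotation invariance of $v$, we may assume $A=\mathrm{diag}(a_1,\dots,a_n)$. Let $z>a_1$ be the larger root of

$$(z-a_1)(z-a_2)=\epsilon^2/4 .$$

This point does not depend on $v$. By Eq. (2),

$$c\sum_{i=1}^n\frac{v_i^2}{z-a_i}\;=\;1+\frac{4(b_1-z)(z-b_2)}{\epsilon^2}\prod_{i=3}^n\frac{z-b_i}{z-a_i}\;\le\;1+\frac{\delta(B)^2}{\epsilon^2}.$$

The inequality holds because $4pq\le(p+q)^2$ for all real $p,q$, and because each factor of the product lies in $(0,1]$ by Eq. (1). All terms on the left are nonnegative, so $\delta(B)\le\epsilon$ implies

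$$\frac{v_1^2}{z-a_1}+\frac{v_2^2}{z-a_2}\le\frac2c .$$

This places $(v_1,v_2)$ in a fixed ellipse of area $\frac{2\pi}{c}\sqrt{(z-a_1)(z-a_2)}=\pi\epsilon/c$. The density of $(v_1,v_2)$ is at most $1/(2\pi)$, and the bound follows. $\square$

The constant $1/2$ cannot be lowered. For $n=2$ and $A=0$ we have $\delta(B)=c\|v\|^2$, so the probability equals $1-e^{-\epsilon/(2c)}$. This is asymptotic to $\epsilon/(2c)$ as $\epsilon\to0$.

It remains to integrate the tail bound.

*Proof of Theorem 1.* Put $X_t=\min\{2,1/\delta(M_t)\}$. Lemmas 1 and 2 give

$$\mathrm{regret}_T\le c\|v\|^2+\sum_{t=1}^TX_t .$$

The matrix $\sum_{\tau<t}A_\tau$ does not depend on $v$, so Theorem 2 applies to $M_t$ and yields

$$\mathbb E[X_t]=\int_0^2\Pr\big(\delta(M_t)\le1/u\big)\,du\le\int_0^2\min\Big\{1,\frac1{2cu}\Big\}\,du\le\frac{1+\ln_+(4c)}{2c}.$$

Both $T/n$ and $L$ are at most $e^L$, so $c\le e^L$. Hence $1+\ln_+(4c)\le1+\ln4+L\le4L$, and

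$$\mathbb E[X_t]\le 2L/c. \tag{3}$$

Since $\mathbb E\|v\|^2=n$, we conclude that $\mathbb E[\mathrm{regret}_T]\le cn+2TL/c=3\sqrt{nTL}$. $\square$

### 4.1. Using Approximate Eigenvectors

GHM also show, in their Lemma 11, that an additive error of order $1/c$ in the eigenvector computation is harmless. This follows from Lemma 2 as well.

**Theorem 3.** *Let $L$ and $c$ be as in Theorem 1. Suppose that in each round the player replaces $x_t$ by a unit vector $\hat x_t$ with $\hat x_t^\top M_t\hat x_t\ge\lambda_1(M_t)-1/c$. Then the expected regret is at most $6\sqrt{nTL}$.*

*Proof.* Lemma 2, applied to $M_t$ and $-A_t$, gives

$$\lambda_1(M_t)-\tfrac1c-\hat x_t^\top A_t\hat x_t\le\lambda_1(M_t-A_t)\le\lambda_1(M_t)-x_t^\top A_tx_t+X_t .$$

Thus the replacement costs at most $1/c+X_t$ in round $t$. By Eq. (3), the total expected cost is at most $3TL/c=3\sqrt{nTL}$. Adding the bound of Theorem 1 completes the proof. $\square$
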